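# How Much Slack Does Collective Inference on Markov Models Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an efficient algorithm can match the data in the multiple path problem of Sheldon, Elmohamed and Kozen, which asks for the most probable collection of sample paths with given symbol counts. Suppose the counts are feasible and at most $k$ states share a symbol. Flow rounding finds paths that are as probable as the best exact solution and miss each count by at most $k-1$. We prove that for every fixed $k\ge2$, with unrestricted alphabet, error $k-2$ is NP-hard, even if any paths of positive probability are accepted. For models with $n$ states and two symbols, error $c_0\sqrt n$ is NP-hard for a constant $c_0>0$. The second bound is tight up to logarithms: on feasible instances with $T$ time steps, a randomized algorithm attains error $O(\sqrt k\log^2(nT))$ with no loss in probability, for any chain and any number of paths.

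## 1 Introduction

The Viterbi algorithm explains one sequence of observations by one path of a Markov model. To study bird migration, Sheldon, Elmohamed and Kozen [1] posed a collective version, the *multiple path problem*. An observer learns how many of $M$ paths emit each symbol at each time, and must find the most probable paths with these counts. The problem is NP-hard, but it is easy when every symbol identifies its state. They also gave a linear program for divisible paths, and added slack variables to it because real counts are noisy.

Slack suggests a way around the hardness result. If the counts are only estimates, we may be content with $M$ whole paths that nearly match them. How near can an efficient algorithm get?

Let $n$ be the number of states, $T$ the number of time steps, and $k$ the largest number of states sharing a symbol. Our results for feasible instances are as follows.

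| Models | Slack that is NP-hard | Slack attained at optimal cost or better |
|---|---|---|
| fixed $k\ge2$, unrestricted alphabet | $k-2$ | $k-1$ |
| two symbols | $c_0\sqrt n$, with $T=O(n)$ | $O(\sqrt n\log^2(nT))$, randomized |
| arbitrary | $c_0\sqrt k$ | $O(\sqrt k\log^2(nT))$, randomized |

The efficient special case of [1] is $k=1$, and the first row determines exactly how far it extends for constant $k$. Section 2 fixes notation. Sections 3 and 4 prove the two lower bounds. Section 5 gives the algorithm, through a rounding theorem for arbitrary flows on a trellis. Its constants are large, and its purpose is to show that the exponent $1/2$ is the true limit. We leave the logarithmic gap open.

Several earlier results are related. Exact inference from aggregate counts is hard in other graphical models as well [2]. Independent rounding of paths [3] gives error $O(\sqrt{M\log(nT)})$, and discrepancy rounding of paths [4] gives bounds that grow polynomially with path length. For long horizons and large populations, neither improves on $k-1$. Rotor-router walks track expected counts on grids [5], and on ergodic chains with bounds that depend on the mixing time [6]. We know of no earlier bound for general chains that is sublinear in $k$ and only polylogarithmic in the other parameters.

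The closest hardness results concern the discrepancy of set systems, with bounded [7] or unbounded [8] sets. Section 4 borrows from Charikar, Newman and Nikolov [8] the idea of amplifying a constant gap with a nearly orthogonal matrix. Giving each row its own layer of states would use quadratically many states, so we make one small chain generate all the rows. Section 5 adapts the self-balancing walk of Alweiss, Liu and Sawhney [9], who also combine it with dyadic intervals. Their vectors are fixed in advance, whereas the moves available to our paths depend on earlier moves. Costs are handled by an argument of Linhares and Swamy [10], in the form given by Swamy et al. [11].

## 2 Preliminaries

### 2.1 Model and Notation

As in [1], a model $(V,p,\Sigma,\sigma)$ has $n$ states $V$, time-independent transition probabilities $p$, and an output map $\sigma:V\to\Sigma$. The start state $s$ has a private symbol, which we do not count in the alphabet size. Put $V_\alpha=\sigma^{-1}(\alpha)$, and call $k=\max_\alpha|V_\alpha|$ the *ambiguity*.

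A *path* is a sequence of $T$ states that begins at $s$ and uses only transitions of positive probability. An instance consists of a model and integer counts $N_t(\alpha)$ that sum to $M$ at each time. The *slack* of a collection of $M$ paths $(y_{it})$ is

$$\max_{t,\alpha}\Big|\,|\{i:\sigma(y_{it})=\alpha\}|-N_t(\alpha)\Big|.$$

The instance is *feasible* if slack zero is possible.

The cost of a transition is $c(u,v)=-\log p(u,v)$, so cheaper collections are more probable. Our algorithms take the costs as rational input, and their guarantees hold for any rational costs. Counts may be written in binary, with output paths listed with multiplicities.

Our lower bounds ignore costs and have polynomially bounded $M$. We specify only the allowed transitions, and each state chooses uniformly among them. Zero probabilities are unnecessary if the algorithm must match the optimal probability. Indeed, replace $p$ by $(1-\theta)p+\theta/n$, where $\theta=(2n)^{-MT-1}$. Any collection that uses a new transition is then less probable than every collection that does not.

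### 2.2 Flows on the Trellis Graph

The trellis has $s$ in layer 1, a copy of $V$ in each of layers $2,\dots,T$, and an edge for each allowed transition. Collections of $M$ paths give integral flows of value $M$ from $s$ to layer $T$, and every such flow decomposes into $M$ paths.

Write $x(u)$ for the flow through node $u$, and $x(A)=\sum_{u\in A}x(u)$. Let $V_\alpha^t$ be the nodes of layer $t$ that emit $\alpha$. We use the program

$$\mathrm{LP}(D):\qquad \min c(x)\quad\text{over flows of value $M$ with}\quad |x(V_\alpha^t)-N_t(\alpha)|\le D\ \text{ for all }\alpha,t.$$

Here $\mathrm{LP}(0)$ is the fractional path problem of [1], scaled by $M$. Its optimum is at most the cost of any exact solution.

## 3 Bounded Ambiguity

### 3.1 Rounding Each Node

The obvious approach is to round the fractional solution at every node.

**Lemma 1.** *If $\mathrm{LP}(0)$ is feasible, one can find in polynomial time $M$ paths with slack at most $k-1$ and cost at most its optimum.*

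*Proof.* Let $x$ be optimal. Among flows of value $M$ with $\lfloor x(u)\rfloor\le z(u)\le\lceil x(u)\rceil$ for all $u$, find an integral one of minimum cost. By flow integrality, it exists and $c(z)\le c(x)$. Each $|z(V_\alpha^t)-N_t(\alpha)|$ is an integer smaller than $k$. ∎

No rounding does better in general. Take $M=k$ and $k^2$ parallel chains of states. For each partition of the chains into blocks of size $k$, create a layer in which each block has its own symbol, with count 1. Sending $1/k$ along each chain meets all counts. But any $k$ paths lie in one block in some layer, so their slack is $k-1$.

This example is infeasible. Could an algorithm do better when an exact solution is known to exist?

**Theorem 2.** *For every fixed $k\ge2$, it is NP-hard to distinguish feasible instances of ambiguity $k$ from instances of ambiguity $k$ in which every collection has slack at least $k-1$. The alphabet is part of the input.*

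### 3.2 A Hard System of Equations

A LABEL COVER instance is a bipartite graph with a map $\pi_e:[d]\to[d]$ on each edge $e=(u,w)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $w$. For each $k$ there is a constant $d\ge k$ such that it is NP-hard to distinguish fully satisfiable instances from those in which at most a $1/k$ fraction of the edges can be satisfied [12, 13].

Introduce unknowns $\xi_{v,i}$ for each vertex $v$ and label $i$, and $\zeta_{v,S}$ for each $v$ and each set $S$ of $k-1$ labels. Impose

$$\sum_i\xi_{v,i}=1\qquad\text{for all }v,\tag{1}$$

$$\zeta_{v,S}+\sum_{i\in S}\xi_{v,i}=1\qquad\text{for all }v,S,\tag{2}$$

$$\xi_{w,j}+\sum_{i:\pi_e(i)\ne j}\xi_{u,i}=1\qquad\text{for all }e=(u,w),\ j\in[d].\tag{3}$$

Call the equations (2) *special*. Each has exactly $k$ unknowns. A labeling that satisfies all edges gives a 0/1 solution, in which $\zeta_{v,S}$ indicates that the label of $v$ is outside $S$. Put $\delta=1/(6d)$.

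**Lemma 3.** *Suppose nonnegative real values satisfy (1)–(3) to within $\delta$, and every special equation contains an unknown of value zero. Then some labeling satisfies more than a $1/k$ fraction of the edges.*

*Proof.* Let $\Lambda(v)=\{i:\xi_{v,i}>2\delta\}$. If $|\Lambda(v)|\ge k$, choose $S\subset\Lambda(v)$ of size $k-1$ and $i\in\Lambda(v)\setminus S$. Subtracting (1) from (2) gives $\zeta_{v,S}\ge\xi_{v,i}-2\delta>0$, so this special equation has no zero. Hence $|\Lambda(v)|\le k-1$.

Give each left vertex $u$ a label $i$ with $\xi_{u,i}\ge(1-\delta)/d>4\delta$. For $e=(u,w)$ and $j=\pi_e(i)$, subtracting (1) for $u$ from (3) gives $\xi_{w,j}\ge\xi_{u,i}-2\delta>2\delta$. Thus $j\in\Lambda(w)$. Labeling each non-isolated right vertex uniformly from its list satisfies each edge with probability at least $1/(k-1)$. ∎

### 3.3 Reduction to the Multiple Path Problem

We represent the value 1 by a flock of $R=6d(d+2)k$ paths. While a flock stays together, the slack is small relative to its size, and we can enforce equations approximately. When it spreads out, we can detect a single path.

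*Proof of Theorem 2.* Regard an equation $E$ as a set of at most $d+1$ unknowns. Create a *register* for each unknown $j$ and for each pair $(j,E)$ with $j\in E$. Let $M$ be $R$ times the number of registers.

Each register has two *lanes*, on and off. A path chooses a lane when it leaves $s$. The lane has one state in each of a sequence of *wide* layers. It then branches into $R$ disjoint *strands*, each with one state in each of a sequence of *split* layers. Every layer has its own states and symbols, and those symbols have count zero at all other times.

By default, the two states of a register in a wide layer share a symbol with count $R$. In a split layer, its $r$th on strand and $r$th off strand share a symbol with count 1. The layers, and their exceptions to this rule, are as follows.

1. There is a wide layer for each pair $(j,E)$. The on state of $j$ and the off state of $(j,E)$ share a symbol with count $R$. So do the other two states of these registers.
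2. There is a split layer for each special equation $\{j_1,\dots,j_k\}$ and each $(r_1,\dots,r_k)\in[R]^k$. The $k$ on strands numbered $r_i$ in register $j_i$ share a symbol with count 1. The corresponding off strands share a symbol with count $k-1$.
3. The final layer has absorbing states with distinct symbols. For each $E$, all off strands of the registers $(j,E)$ lead to one state with count $(|E|-1)R$. All other strands lead to one further state, which receives the remaining count.

The ambiguity is $k$, and the size is polynomial because $R^k$ is constant.

Given a 0/1 solution, send $R$ paths through each register $j$ or $(j,E)$, one per strand. Use the on lane if $j$ has value 1, and the off lane otherwise. All counts are met.

Conversely, take a collection with slack at most $k-2$. Let $A_j$ be the number of paths in the on lane of $j$, and $B_{j,E}$ the number in the off lane of $(j,E)$. The wide and final layers give

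$$|A_j+B_{j,E}-R|\le k,\qquad\Big|\sum_{j\in E}B_{j,E}-(|E|-1)R\Big|\le k.$$

So the values $A_j/R$ satisfy every equation to within $(d+2)k/R=\delta$.

Suppose all $k$ values in a special equation were positive. Pick a path in each of its on lanes, and let $r_1,\dots,r_k$ be their strands. In the corresponding split layer, at least $k$ paths emit a symbol with count 1, which exceeds the slack. Therefore Lemma 3 applies, and more than a $1/k$ fraction of the edges can be satisfied. ∎

## 4 Two Output Symbols

### 4.1 A Cycle of Quadratic Residues

Let $q\equiv3\pmod4$ be prime, and let $\beta:\mathbb Z_q\to\{0,1\}$ indicate the nonzero squares. These form the Paley difference set [14]: it has $(q-1)/2$ elements and meets each of its other translates in $(q-3)/4$ elements. Expanding the square gives, for every $r\in\mathbb R^q$,

$$\sum_\tau\Big(\sum_y\beta(y+\tau)r_y\Big)^2=\frac{q+1}4\|r\|^2+\frac{q-3}4\Big(\sum_yr_y\Big)^2.$$

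All norms are Euclidean. Consequently,

$$\max_\tau\Big|\sum_y\beta(y+\tau)r_y\Big|\ge\tfrac12\|r\|.\tag{4}$$

Consider the chain that jumps from $s$ to a uniform $y\in\mathbb Z_q$, then repeatedly adds 1, emitting $\beta$. Take $M=(q+1)/2$ paths, of which $z_y$ enter at $y$. Each $r_y=z_y-M/q$ has absolute value at least $1/3$. By (4), within $q$ steps some count differs from its expectation by at least $\sqrt q/6$.

Thus whole paths cannot always follow fractional ones more closely than order $\sqrt n$. We now use such cycles to test a system of equations.

### 4.2 Reduction from Satisfiability

**Theorem 4.** *There is a constant $c_0>0$ such that, for models with $n$ states and two symbols, it is NP-hard to distinguish feasible instances from those in which every collection has slack greater than $c_0\sqrt n$. This holds with $M,T=O(n)$.*

*Proof.* Take a formula with $m$ clauses, each on three distinct variables, in which every variable occurs five times. For some $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\epsilon m$ clauses [15].

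*Equations.* We use the standard one-in-three gadget. For each clause $l_1\vee l_2\vee l_3$, add variables $e_1,\dots,e_4$ and equations

$$\bar l_1+e_1+e_2=1,\qquad e_2+l_2+e_3=1,\qquad e_3+e_4+\bar l_3=1.$$

For Boolean $l_1,l_2,l_3$, these have a nonnegative integer solution exactly when the clause is true. Let $M$ be the total number of variables. Treat their $2M$ literals as separate unknowns, and add $l+\bar l=1$ for each variable.

A satisfiable formula gives a 0/1 solution with exactly $M$ ones. In the other case, every nonnegative integer vector violates at least $\epsilon m/5$ equations. To see this, call a variable true if its positive literal has value 1. A false clause must violate one of its own equations or the equation of one of its variables, and each equation is charged at most five times.

Each unknown occurs in at most six equations, so each equation meets at most 15 others. Greedily partition the equations into 16 classes, each consisting of disjoint equations. A class has at most $M$ members.

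*The model.* Choose a prime $q\equiv3\pmod 4$ with $2M\le q=O(M)$, using the prime number theorem for progressions. In each class $i$, number the equations by distinct elements of $\mathbb Z_q$. Give the $b$th unknown of equation $y$ the *place* $(b,y)$. Give the unknowns absent from the class distinct places $(4,y)$.

We first use three symbols. There are *gates* $G_i(j)$, for $0\le i\le16$ and each unknown $j$, which emit $\#$. There are cycle states $C_i(b,y)$, for $1\le i\le16$, $b\in[4]$ and $y\in\mathbb Z_q$. These emit $\beta(y)$ if $b\le3$ and 0 if $b=4$. Allow all transitions

$$s\to G_0(j),\qquad C_i(b,y)\to C_i(b,y+1).$$

When $j$ has place $(b,y)$ in class $i$, also allow

$$G_{i-1}(j)\to C_i(b,y),\qquad C_i(b,y-1)\to G_i(j).$$

The last gates lead to an absorbing state that emits 0.

Put $t_i=2+i(q+1)$ and $T=t_{16}$. At each time $t_i$, the count of $\#$ is $M$. At time $t_{i-1}+1+\tau$, for $0\le\tau<q$, the count of 1 is $\sum_y\beta(y+\tau)$, summed over the equations $y$ of class $i$. Symbol 0 receives the remaining count.

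*Correctness.* Call a path *punctual* if it emits $\#$ at all 17 times $t_i$. No path visits more than 17 gates, so a punctual path spends exactly $q$ steps on each of its cycles. It therefore passes through $G_0(j),\dots,G_{16}(j)$ for a single $j$. There is exactly one punctual path for each $j$.

Suppose $z_j$ copies of this path are used. Fix a class $i$. Let $r_y$ be the left side of equation $y$ at $z$, minus 1, with $r_y=0$ for unused $y$. At time $t_{i-1}+1+\tau$, the number of punctual paths emitting 1, minus the prescribed count, equals

$$\sum_y\beta(y+\tau)r_y.\tag{5}$$

A 0/1 solution thus gives slack zero.

Now suppose every assignment falsifies $\epsilon m$ clauses, and take a collection with slack $D$. At most $17D$ of its paths are not punctual, so (5) has absolute value at most $18D$. Some class has at least $\epsilon m/80$ violated equations. Since $r$ is integral, (4) gives

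$$18D\ge\tfrac12\sqrt{\epsilon m/80}.$$

*Two symbols.* Replace every state except $s$ by two consecutive states, encoding $\#,1,0$ as $10,01,00$. The two new counts of symbol 1 are the old counts of $\#$ and 1, which are the only counts the lower bound used. Finally $n,M,T=O(m)$, so $D=\Omega(\sqrt n)$. ∎

## 5 Rounding Fractional Paths

Lemma 1 and Theorem 4 leave a gap between $n$ and $\sqrt n$. Up to logarithms, the lower bound is the correct one.

**Theorem 5.** *If $\mathrm{LP}(0)$ is feasible, a randomized algorithm finds, in expected polynomial time, $M$ paths with slack $O(\sqrt k\log^2(nT))$ and cost at most its optimum.*

Unless $\mathrm{NP}=\mathrm{RP}$, Theorem 4 shows that the exponent of $k$ cannot be lowered. Under the same assumption, Theorem 2 shows that the logarithmic factor cannot be replaced by a constant.

A *test* is a unit vector $a$ on the nodes of the trellis, supported in one layer. Write $\langle a,x\rangle=\sum_ua(u)x(u)$. We derive Theorem 5 from the following result.

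**Theorem 6.** *Let $x$ be a rational flow of integer value $M$, and fix a family of tests. Let $K\ge2$ bound the numbers of nodes, edges and tests, and put $\ell=\lceil\log_2K\rceil+1$. In expected time polynomial in $K$ and the input length, one can find, with probability at least $1/2$, an integral flow $z$ of value $M$ that uses only edges used by $x$ and satisfies*

$$|\langle a,z-x\rangle|\le768\,\ell^2\qquad\text{for every test $a$ in the family.}$$

We will move $M$ walkers forward through the trellis and steer them to cancel their accumulated error. Steering takes place only at nodes where we can count on walkers being present.

### 5.1 Hubs and Segments

Decompose $x$ into at most $K$ weighted paths. Set aside the integer part of each weight, to be restored at the end. We may then assume $1\le M\le K$, since there is nothing to do if no flow remains. Extend all paths to a new sink $\bot$, and set

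$$\eta=\frac1{512\,\ell},\qquad L=\frac{3\ell}{\eta}=1536\,\ell^2.$$

The *hubs* are $s$ and the nodes $v$ with $x(v)\ge L$. Add the indicator of each hub to the family, which now has at most $2K$ tests.

Cut the weighted paths at every hub, obtaining *segments*. A segment $\gamma$ has a tail $\gamma^-$, a head $\gamma^+$, and the weight $\omega_\gamma$ of its path. There are at most $K^2$ segments, of total weight at most $K^2$.

The segments leaving a hub $v$ carry the distribution $P_v(\gamma)=\omega_\gamma/x(v)$, with expectation $E_v$. These distributions define a chain on the hubs that ends at $\bot$. For any scalar or vector function $f$ of segments, put $\bar f(\gamma)=f(\gamma)-E_{\gamma^-}f$.

Fix a test $a$. Let $a^\circ(\gamma)$ be the sum of $a$ over the interior nodes of $\gamma$. At most one term is nonzero, so

$$\sum_\gamma\omega_\gamma a^\circ(\gamma)^2=\sum_{u\text{ not a hub}}x(u)a(u)^2\le L\sum_{u\text{ not a hub}}a(u)^2.\tag{6}$$

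Let $g(v)$ be the expected sum of $a$ over all nodes visited by the chain started at $v$, including $v$ and the interiors of segments. Put $g(\bot)=0$ and

$$F(\gamma)=a^\circ(\gamma)+g(\gamma^+).$$

Since $g(v)=a(v)+E_vF$, we have

$$\bar F(\gamma)=a(\gamma^-)+a^\circ(\gamma)+g(\gamma^+)-g(\gamma^-).\tag{7}$$

The last two terms telescope along a path. Summing (7) over the weighted paths, and using $\sum_\gamma\omega_\gamma\bar F(\gamma)=0$, gives $\langle a,x\rangle=Mg(s)$. Hence, if $M$ walkers travel along segments from $s$ to $\bot$, their flow $z$ satisfies

$$\langle a,z-x\rangle=\sum_{\text{moves }\gamma}\bar F(\gamma).\tag{8}$$

### 5.2 Encoding the Future by Short Vectors

A single move affects tests in all later layers. The next lemma summarizes these effects in one short vector.

**Lemma 7.** *In expected polynomial time one can sample rational vectors $\phi(\gamma)$, of norm at most 1, such that the following holds with probability at least $0.9$. For every test in the family, there are a vector $\psi$ and a function $f$ with*

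$$F(\gamma)=\langle\psi,\phi(\gamma)\rangle+f(\gamma),\qquad\|\psi\|\le2\ell,\qquad|f|\le3,\qquad\sum_\gamma\omega_\gamma f(\gamma)^2\le2L.$$

*Proof.* Let each hub $v\ne s$ independently choose $\gamma_v\sim P_v$ and take $\gamma_v^+$ as its parent. This gives a tree rooted at $\bot$. Put $h(v)=a(v)+a^\circ(\gamma_v)$, and let $\hat g(v)$ be the sum of $h$ over $v$ and its ancestor hubs.

The line of ancestors is a run of the chain, so $E\hat g(v)=g(v)$. A run meets each layer at most once. Hence $|\hat g(v)|\le1$, and the hubs with $h\ne0$ have disjoint subtrees.

Put $Z=\sum_vh(v)^2$, so that $0\le Z\le K$. At most one of the two terms of $h(v)$ is nonzero, and $x(v)\ge L$. Thus (6) gives

$$EZ\le\sum_{v\text{ a hub}}a(v)^2+\frac1L\sum_\gamma\omega_\gamma a^\circ(\gamma)^2\le1.$$

Number the hubs of the tree in depth-first order, within $\{0,\dots,2^{\ell-1}-1\}$. Each number lies in $\ell$ dyadic intervals. Let $\Phi(v)$ be the indicator vector of those containing $v$. Each subtree is an interval, hence a disjoint union of at most $2\ell$ dyadic intervals. Let $\Psi$ equal $h(v)$ on the pieces of the subtree of each $v$ with $h(v)\ne0$, and zero elsewhere. Then

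$$\langle\Psi,\Phi(v)\rangle=\hat g(v),\qquad\|\Phi(v)\|^2=\ell,\qquad\|\Psi\|^2\le2\ell Z.$$

Set $\Phi(\bot)=0$. Note that $\Phi$ does not depend on the test.

Take $R=100\ell K^4$ independent trees. Concatenate their vectors $\Phi(\gamma^+)$ and divide by the integer $\sqrt{R\ell}$ to obtain $\phi(\gamma)$. Concatenate their vectors $\Psi$ and multiply by $\sqrt{\ell/R}$ to obtain $\psi$.

Since $\operatorname{Var}Z\le K$, the average of $Z$ exceeds 2 with probability at most $K/R$. Otherwise $\|\psi\|^2\le4\ell^2$.

The residual $\rho(\gamma)=g(\gamma^+)-\langle\psi,\phi(\gamma)\rangle$ satisfies $|\rho|\le2$ and $E\rho(\gamma)^2\le1/R$. So $\sum_\gamma\omega_\gamma\rho(\gamma)^2\le1$ except with probability $K^2/R$. In that case, by (6), the function $f=a^\circ+\rho$ has $\sum_\gamma\omega_\gamma f(\gamma)^2\le(\sqrt L+1)^2\le2L$.

Over all $2K$ tests, the failure probability is at most $4K^3/R<0.1$. ∎

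### 5.3 The Steered Walk

Fix vectors $\phi$ as in Lemma 7. Start $M$ walkers at $s$, put $w=0$, and process the hubs in a fixed order of increasing layer. At a hub $v$ holding $z(v)$ walkers, do the following.

1. Abort if $|z(v)-x(v)|>L/2$. Otherwise $x(v)/2\le z(v)\le3x(v)/2$, which also holds at $s$ because $z(s)=x(s)$. Divide the walkers into $\lceil x(v)/2\rceil$ groups of one to three. Each group moves in its own *round*.
2. At the start of a round, abort if $|\langle w,\bar\phi(\gamma)\rangle|>1/\eta$ for some $\gamma$ leaving $v$. Otherwise the first walker draws its segment from
$$P_v(\gamma)\big(1-\eta\langle w,\bar\phi(\gamma)\rangle\big).\tag{9}$$
The others draw independently from $P_v$. Move each walker to the head of its segment $\gamma$, and add $\bar\phi(\gamma)$ to $w$.

Formula (9) is a distribution because $E_v\bar\phi=0$. Although $z(v)$ is random, the number of steered moves at $v$ is not. The schedule of rounds is therefore fixed in advance, and it has length at most $K^2$. This yields the following bound, proved in the appendix.

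**Lemma 8.** *Fix a round $j$, a vector $\psi$, a function $f$, and $B>0$ with $|f|\le B$ and $\|\psi\|^2+\eta\sum_\gamma\omega_\gamma f(\gamma)^2\le B^2$. Let $S_j$ be the sum of $\langle\psi,\bar\phi(\gamma)\rangle+\bar f(\gamma)$ over the moves of the first $j$ rounds. Then*

$$\Pr\big[\text{round $j$ is completed and }|S_j|\ge B/(2\eta)\big]\le2e^{-4\ell}.$$

*Proof of Theorem 6.* We apply Lemma 8 in three ways.

First, take $\psi=\bar\phi(\gamma)$, $f=0$ and $B=2$, for every segment and every round. Then $S_j=\langle w,\bar\phi(\gamma)\rangle$ and the threshold is $1/\eta$. These events cover all aborts in step 2.

For the other two applications, use the pair $(\psi,f)$ from Lemma 7. We may take $B=3\ell$, since $4\ell^2+2\eta L=4\ell^2+6\ell\le9\ell^2$. Then $S_j$ is the sum of $\bar F$ over the moves, and the threshold is $L/2$.

Second, take the indicator of a hub $u\ne s$, and let $j$ be the last round before $u$ is processed. At that point no walker has left $u$. Every walker is at $\bot$ or at a hub in the layer of $u$ or later. On these positions, $g$ is 1 at $u$ and 0 elsewhere. Summing (7) gives $S_j=z(u)-Mg(s)=z(u)-x(u)$. These events cover all aborts in step 1.

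Third, take each original test and the final round. By (8), $S_j=\langle a,z-x\rangle$.

There are at most $K^4+2K\le2K^4$ events, with total probability at most $4K^4e^{-4\ell}\le4e^{-4}<0.1$. If none occurs, the walk finishes and every test has error at most $L/2=768\ell^2$. Including Lemma 7, the success probability is at least $0.8$. All segments use only edges of $x$. ∎

### 5.4 Incorporating Cost

The walk ignores costs. Following [10, 11], we recover them by giving the linear program half of the slack.

*Proof of Theorem 5.* Take as tests the normalized indicators of the nonempty sets $V_\alpha^t$. Put $K=n^2T$ and $D=\lceil768\ell^2\sqrt k\rceil$. Let $x^*$ solve $\mathrm{LP}(0)$ and let $x$ solve $\mathrm{LP}(D)$. Apply Theorem 6 to $x$, repeating until $|z(V_\alpha^t)-x(V_\alpha^t)|\le D$ for all $\alpha,t$. The slack of $z$ is at most $2D$.

Since $z$ uses only edges of $x$, the vector $x'=x+\theta(x^*-z)$ is a nonnegative flow of value $M$ for small $\theta>0$. For $A=V_\alpha^t$,

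$$x'(A)-N_t(\alpha)=(1-\theta)\big(x(A)-N_t(\alpha)\big)+\theta\big(x(A)-z(A)\big).$$

So $x'$ is feasible for $\mathrm{LP}(D)$. Optimality of $x$ gives $c(x')\ge c(x)$, that is, $c(z)\le c(x^*)$. ∎

## A Concentration for the Steered Walk

We prove Lemma 8 by writing $S_j$ as the last value of a martingale. We use Freedman's inequality [16]. If a martingale starts at zero, has increments bounded by $\Delta$ in absolute value, and has conditional variances summing to at most $W$, then

$$\Pr[|X_j|\ge\theta]\le2\exp\Big(-\frac{\theta^2}{2(W+\Delta\theta)}\Big).$$

Let $v_i$ be the hub of round $i$. Starting from $\lambda_j=\psi$, define for $i=j,\dots,1$

$$H_i(\gamma)=\langle\lambda_i,\bar\phi(\gamma)\rangle+\bar f(\gamma),\qquad\mu_i=E_{v_i}H_i^2,\qquad b_i=E_{v_i}[H_i\bar\phi],\qquad\lambda_{i-1}=\lambda_i-\eta b_i.$$

These quantities are deterministic because the schedule is fixed.

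Since $E_{v_i}\|\bar\phi\|^2\le1$, Cauchy–Schwarz gives $\|b_i\|^2\le\mu_i$. Also,

$$2\langle\lambda_i,b_i\rangle=2E_{v_i}[H_i(H_i-\bar f)]\ge\mu_i-E_{v_i}\bar f^2\ge\mu_i-E_{v_i}f^2.$$

As $\eta\le1/2$, it follows that

$$\|\lambda_{i-1}\|^2+\frac\eta2\mu_i\le\|\lambda_i\|^2+\eta E_{v_i}f^2.\tag{10}$$

Hub $v$ has $\lceil x(v)/2\rceil\le x(v)$ rounds, so $\sum_iE_{v_i}f^2\le\sum_\gamma\omega_\gamma f(\gamma)^2$. Summing (10) therefore yields

$$\|\lambda_i\|\le B\ \text{ for all }i,\qquad\sum_{i\le j}\mu_i\le2B^2/\eta.$$

In particular, $|H_i|\le4B$.

Let $w_i$ be the value of $w$ after round $i$. Define $X_i$ as $\langle\lambda_i,w_i\rangle$ plus the sum of $\bar f$ over the moves so far, and keep $X_i$ constant after an abort. Then $X_0=0$, and $X_j=S_j$ if round $j$ is completed. In a round that is executed,

$$X_i-X_{i-1}=\sum_{\text{moves $\gamma$ of round }i}H_i(\gamma)+\eta\langle b_i,w_{i-1}\rangle.$$

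Whether round $i$ is executed, and the size of its group, are determined by the past. Under $P_{v_i}$ the mean of $H_i$ is zero, and under (9) it is $-\eta\langle b_i,w_{i-1}\rangle$. Hence $X$ is a martingale.

The steered walker's centered contribution is at most $8B$ in absolute value. Its variance is at most $2\mu_i$, because (9) is at most $2P_{v_i}$. Each of the at most two other walkers contributes at most $4B$, with variance $\mu_i$. The draws are conditionally independent, so we may take $\Delta=16B$ and $W=8B^2/\eta$. With $\theta=B/(2\eta)$, Freedman's bound is $2e^{-1/(128\eta)}=2e^{-4\ell}$. ∎
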